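# A Sharp Step-Size Threshold for the General Iterative Methods with Pseudocontractive Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $E$ be a real Banach space which is uniformly smooth, or reflexive with a weakly sequentially continuous normalized duality mapping. Let $\{T(t):t\ge0\}$ be a uniformly asymptotically regular nonexpansive semigroup on $E$ with a common fixed point. Let $F:E\to E$ be continuous, pseudocontractive and $\delta$-strongly accretive with $0<\delta<1$, let $f$ be an $\alpha$-contraction, and let $0<\gamma<\delta/\alpha$. We study the process $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n$ and two variants, where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/t_n\to0$. Wangkeeree (2011) required $F$ to be $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$. We show that any $\lambda>0$ suffices, and that a threshold appears at $\lambda=0$. For $\alpha_n=a/(n+m)$, the processes converge strongly for all such data and all starting points if and only if
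$$a(1-\delta)<\min_{s>0}\frac{2s}{\log(1+s^2)}=2.485\ldots.$$
The counterexample lies in the Euclidean plane. Sufficiency rests on the estimate $\|Fx\|\le(1-\delta+o(1))\|x\|\log\|x\|$ as $\|x\|\to\infty$, which we prove in every real Banach space and whose constant is attained in the plane.

## 1. Introduction

Let $E$ be a real Banach space with normalized duality mapping $J$. By a *nonexpansive semigroup* we mean a family $\mathcal S=\{T(t):t\ge0\}$ of $1$-Lipschitz self-mappings of $E$ with continuous orbits, such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. Its set of common fixed points is written $\operatorname{Fix}(\mathcal S)$. It is *uniformly asymptotically regular* (u.a.r.) if, for each $h\ge0$, $\|T(t+h)x-T(t)x\|\to0$ as $t\to\infty$, uniformly for $x$ in bounded sets.

A mapping $F:E\to E$ is *$\delta$-strongly accretive*, respectively *$\lambda$-strictly pseudocontractive*, if for all $x,y$ some $j\in J(x-y)$ satisfies, respectively,
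$$\langle Fx-Fy,j\rangle\ge\delta\|x-y\|^2,\tag{1.1}$$
$$\langle Fx-Fy,j\rangle\le\|x-y\|^2-\lambda\|(x-y)-(Fx-Fy)\|^2.\tag{1.2}$$
The cases $\delta=0$ and $\lambda=0$ define *accretive* and *pseudocontractive* mappings.

In Hilbert space, Yamada [1] solved variational inequalities over fixed point sets for Lipschitz strongly monotone $F$. Marino and Xu [2] combined a linear $F$ with a contraction $f$. In Banach spaces a customary hypothesis is $\delta+\lambda>1$, which makes $I-F$ a contraction; see Ceng et al. [3]. Under this hypothesis Wangkeeree [4] studied the processes
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n,\tag{1.3}$$
$$y_{n+1}=\alpha_n\gamma f(T(t_n)y_n)+(I-\alpha_nF)T(t_n)y_n,\tag{1.4}$$
$$z_{n+1}=T(t_n)\bigl(\alpha_n\gamma f(z_n)+(I-\alpha_nF)z_n\bigr).\tag{1.5}$$
There $E$ is reflexive with $J$ weakly sequentially continuous, $\mathcal S$ is u.a.r., $f$ is an $\alpha$-contraction, and $\gamma\alpha<1-\sqrt{(1-\delta)/\lambda}$ with $\delta,\lambda\in(0,1)$. The weakest conditions placed on the parameters in [4] are
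$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\frac{\alpha_n}{t_n}\to0.\tag{1.6}$$
The limit is the solution $\tilde x\in\operatorname{Fix}(\mathcal S)$ of
$$\langle(F-\gamma f)\tilde x,J(x-\tilde x)\rangle\ge0,\qquad x\in\operatorname{Fix}(\mathcal S).\tag{1.7}$$

In all these results $F$ is Lipschitz. On the other hand, descent methods for equations with non-Lipschitz operators were treated by Bruck [5], Chidume [6], and Morales and Chidume [7]. In results of that kind, the steps are restricted in terms of the operator and the starting point, or the iterates are confined beforehand to a bounded set.

In this paper we determine how far the condition $\delta+\lambda>1$ can be weakened when the steps are fixed in advance and the starting point is arbitrary. Passing to any $\lambda>0$ is routine, because $F$ remains Lipschitz. The substance is the endpoint $\lambda=0$, where $F$ may grow faster than linearly. Put
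$$\theta=\min_{s>0}\frac{2s}{\log(1+s^2)}=2.485\ldots.\tag{1.8}$$
For continuous $F$ and $\gamma\alpha<\delta$, convergence persists at $\lambda=0$ if $\limsup n\alpha_n<\theta/(1-\delta)$. It can fail in the Euclidean plane if $\alpha_n\ge\theta/((1-\delta)(n+m))$ for some $m>0$ and all large $n$. Thus $\alpha_n=2/(n+2)$ works for every $\delta$, while $\alpha_n=3/(n+3)$ fails for small $\delta$, and $\alpha_n=(n+1)^{-p}$ with $0<p<1$ fails for every $\delta$.

The main difficulty is to show that no Banach space is worse than the plane. This follows from Theorem 3.1: if $G$ is continuous and both $\omega I+G$ and $\omega I-G$ are accretive, then the difference quotients of $G$ at scales $1$ and $t$ differ by at most $(2+o(1))\,\omega|\log t|$ as $|\log t|\to\infty$, uniformly over all Banach spaces.

In Euclidean space such a $G$ is a vector field of bounded strain. Logarithmic estimates in that setting go back to John [8] and Reimann [9], and spirals are known to be extremal for planar bi-Lipschitz maps [10, 11]. The relevant property of $z\log|z|$ is also familiar from Cazenave and Haraux [12]. In Banach spaces the corresponding numerical radius has been studied for maps assumed to be Lipschitz [13, 14]. To our knowledge, Theorem 3.1 for general norms and the threshold (1.8) are new.

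Three earlier ideas enter the proof. We adapt the reflection proof of the Mazur–Ulam theorem [15] to flows. We work with the additivity defect of a map, as in the theory of quasi-linear maps [16]. We also use the link between Bernstein-type inequalities and generators of isometry groups, known from Sinclair's theorem [17].

## 2. Preliminaries

All Banach spaces are real, and $\mathbb C$ stands for the Euclidean plane. For a self-mapping $G$ of a Banach space $X$, put
$$\nu(G)=\sup\left\{\frac{|\langle Gx-Gy,j\rangle|}{\|x-y\|^2}:x\ne y,\ j\in J(x-y)\right\},\qquad G_sx=e^{-s}G(e^sx)\quad(s\in\mathbb R).\tag{2.1}$$
The quantity $\nu$ is subadditive and absolutely homogeneous. It does not change when a constant is added to $G$, or when $G$ is replaced by $G_s$ or by $x\mapsto G(a\pm x)$. We use the following three known results.

**Lemma 2.1** (see [18, 19]). *Let $G:X\to X$ be continuous, with $\omega I-G$ accretive for some $\omega\in\mathbb R$. Then $u'=Gu$ has a unique $C^1$ solution on $[0,\infty)$ for each initial value, and any two solutions satisfy $\|u(t)-v(t)\|\le e^{\omega t}\|u(0)-v(0)\|$. Moreover, every continuous strongly accretive self-mapping of $X$ is onto.*

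**Lemma 2.2** (see [20]). *Let $p$ be an entire function of exponential type at most $1$ which is real on $\mathbb R$, with $|p|\le M$ there. Then $p(t)^2+p'(t)^2\le M^2$ for all $t\in\mathbb R$.*

**Lemma 2.3** (see [21]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nc_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

**Lemma 2.4.** *For continuous $G:X\to X$ and $\omega\ge0$, the following are equivalent:*

(a) $\nu(G)\le\omega$;

(b) $\|x-y+\tau(Gx-Gy)\|\ge(1-\omega|\tau|)\|x-y\|$ *for all $x,y\in X$ and $\tau\in\mathbb R$;*

(c) *$\omega I+G$ and $\omega I-G$ are accretive.*

*In this case $u'=Gu$ has a flow $\{\Phi_t:t\in\mathbb R\}$, and $\Phi_t$ is $e^{\omega|t|}$-Lipschitz.*

*Proof.* Applying any $j\in J(x-y)$ shows that (a) implies (b). For $h\ne0$, the right derivative of $\|h+\tau v\|$ at $\tau=0$ is $\max_{j\in Jh}\langle v,j\rangle/\|h\|$, so (b) implies (c). Under (c), Lemma 2.1 applied to $G$ and $-G$ gives the flow. For every $j\in J(x-y)$ we then have $\langle\Phi_tx-\Phi_ty,j\rangle\le e^{\omega|t|}\|x-y\|^2$, with equality at $t=0$. The two one-sided derivatives at $0$ give (a). □

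*Example 2.5.* Define $\Omega:\mathbb C\to\mathbb C$ by $\Omega(z)=iz\log|z|$ and $\Omega(0)=0$. For $z,h\ne0$,
$$\operatorname{Re}\bigl(\bar h\,D\Omega(z)h\bigr)=\frac{\operatorname{Re}(i\bar hz)\operatorname{Re}(\bar zh)}{|z|^2}=\frac{|h|^2}{2}\sin\bigl(2(\arg h-\arg z)\bigr).\tag{2.2}$$
Integrating along segments that avoid $0$, and using continuity, we obtain $\nu(\Omega)=1/2$.

The next lemma shows that a finite value of $\nu$ forces approximate linearity.

**Lemma 2.6.** *Let $G:X\to X$ be continuous with $\nu(G)\le\omega<\infty$. For $x,h\in X$ and $t>0$,*
$$\|G(x+h)+G(x-h)-2Gx\|\le11\omega\|h\|,\tag{2.3}$$
$$\left\|\frac{G(x+th)-Gx}{t}-\bigl(G(x+h)-Gx\bigr)\right\|\le16\omega(1+|\log t|)\|h\|.\tag{2.4}$$
*If $G0=0$, then also*
$$\|G(x+y)-Gx-Gy\|\le11\omega(\|x\|+\|y\|),\qquad x,y\in X.\tag{2.5}$$

*Proof.* We may assume that $\omega>0$. Set
$$Hy=\tfrac12\bigl(G(x+y)+G(x-y)-G(x+h)-G(x-h)\bigr).$$
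Then $H$ is even, $H(\pm h)=0$ and $\nu(H)\le\omega$. Let $\Phi_t$ be the flow of $H$, and let $u(t)=\Phi_t0$. The flow fixes $\pm h$, so $\|u(t)\pm h\|\le e^{\omega t}\|h\|$ for $t\ge0$. Hence $\|u(t)\|\le e^{\omega t}\|h\|$.

Since $H$ is even, $-u(-t)$ solves the same initial value problem as $u(t)$. Thus $u$ is odd, and
$$2\|u(t)\|=\|\Phi_{-t}u(2t)-\Phi_{-t}0\|\le e^{\omega t}\|u(2t)\|.$$
Iteration gives $2^k\|u(2^{-k}t)\|\le e^{\omega t}\|u(t)\|$. Letting $k\to\infty$, we get $t\|H0\|\le e^{2\omega t}\|h\|$. The choice $t=1/(2\omega)$ yields $2\|H0\|\le4e\omega\|h\|$, which implies (2.3).

Inequality (2.5) follows by applying (2.3) to the pairs $\{0,x+y\}$ and $\{x,y\}$, which have the same midpoint.

For (2.4) we may assume that $x=0$ and $G0=0$. The function $t\mapsto G(th)-tGh$ vanishes at $0$ and $1$. Let $M$ be the maximum of its norm on $[0,1]$, attained at $t_0$. Inequality (2.3), with center $t_0h$ and increment $\min\{t_0,1-t_0\}h$, gives $2M\le M+11\omega\|h\|/2$. Therefore $\|G_sh-Gh\|\le11\omega\|h\|$ for $-\log2\le s\le0$. The same holds for every dilate of $G$. We can pass from $0$ to $\log t$ in at most $1+|\log t|/\log2$ steps of length at most $\log2$, and (2.4) follows. □

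We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultraproduct of Banach spaces $X_k$ consists of the classes $[x_k]$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_k\|$.

**Lemma 2.7.** *Let $G^k:X_k\to X_k$ be continuous, with $G^k0=0$ and $\nu(G^k)\le\omega_k$, where the real numbers $\omega_k$ converge to $\omega$. Suppose that $\sup_k\sup_{\|x\|\le R}\|G^kx\|<\infty$ for each $R$. Then $G[x_k]=[G^kx_k]$ defines a continuous mapping on the ultraproduct, with $\nu(G)\le\omega$. If $\omega=0$, then $G$ is a bounded linear operator.*

*Proof.* By (2.4) with $\|h\|=1$, the mappings $G^k$ have a common modulus of continuity on balls of any fixed radius about $0$. So $G$ is well defined and continuous. Condition (b) of Lemma 2.4 passes to the limit. If $\omega=0$, then $G$ is additive by (2.5), hence linear by continuity. □

Part (i) of the next lemma is a real form of Sinclair's estimate [17].

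**Lemma 2.8.** *Let $A$ be a linear operator on $X$ with $\|A\|\le1$ and $\nu(A)=0$.*

(i) *$\|aI+bA\|\le\sqrt{a^2+b^2}$ for all real $a,b$.*

(ii) *If $\|Av\|=\|v\|=1$ for some $v$, then there are real-linear maps $U:\mathbb C\to X$ and $V:X\to\mathbb C$ of norm at most $1$ such that $VUz=z$ and $VAUz=iz$ for all $z$.*

*Proof.* By Lemma 2.4, $\|e^{tA}\|\le1$ for real $t$. Let $\varphi\in X^*$ have norm $1$. Lemma 2.2 applied to $t\mapsto\langle e^{tA}y,\varphi\rangle$ gives
$$\langle y,\varphi\rangle^2+\langle Ay,\varphi\rangle^2\le\|y\|^2,\qquad y\in X.\tag{2.6}$$
This proves (i).

For (ii), choose $\varphi$ with $\langle Av,\varphi\rangle=1$ and put $p(t)=\langle e^{tA}v,\varphi\rangle$. Then $p'(0)=1$, and (2.6) with $y=v$ and $y=Av$ gives $p(0)=p''(0)=0$. Consequently
$$1\ge p(t)^2+p'(t)^2=1+\bigl(1+p'''(0)\bigr)t^2+O(|t|^3).$$
Since $|p'''(0)|\le1$, it follows that $p'''(0)=-1$. Define
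$$U(a+ib)=av+bAv,\qquad Vy=\langle Ay,\varphi\rangle+i\langle y,\varphi\rangle.$$
These maps have norm at most $1$ by (i) and (2.6). Finally, $Vv=1$, $VAv=i$ and $VA^2v=-1$. □

We call $E$ *admissible* if it is uniformly smooth, or reflexive with $J$ weakly sequentially continuous. In both cases $J$ is single-valued and norm-to-weak* continuous. Our last lemma follows the standard resolvent argument, for which see Reich [22].

**Lemma 2.9.** *Let $E$ be admissible, and let $\mathcal S$ be u.a.r. with $\operatorname{Fix}(\mathcal S)\ne\emptyset$. Let $B:E\to E$ be continuous, bounded on bounded sets and $\mu$-strongly accretive with $\mu>0$. Then exactly one $p\in\operatorname{Fix}(\mathcal S)$ satisfies $\langle Bp,J(q-p)\rangle\ge0$ for all $q\in\operatorname{Fix}(\mathcal S)$. If $\{w_n\}$ is bounded and $\|w_n-T(h)w_n\|\to0$ for each $h\ge0$, then*
$$\limsup_{n\to\infty}\langle-Bp,J(w_n-p)\rangle\le0.\tag{2.7}$$

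*Proof.* By Lemma 2.1, $I-T(k)+B/k$ has a zero $p_k$ for each $k\ge1$. Accretivity of $I-T(k)$ gives
$$\langle Bp_k,J(p_k-w)\rangle\le k\|w-T(k)w\|\,\|p_k-w\|,\qquad w\in E.\tag{2.8}$$
Hence
$$\mu\|p_k-q\|^2\le\langle-Bq,J(p_k-q)\rangle,\qquad q\in\operatorname{Fix}(\mathcal S).\tag{2.9}$$
So $\{p_k\}$ is bounded and $p_k-T(k)p_k\to0$. As $\mathcal S$ is u.a.r., $p_k-T(h)p_k\to0$ for each $h$. We claim that a subsequence converges strongly to some $p\in\operatorname{Fix}(\mathcal S)$.

Suppose first that $E$ is reflexive with $J$ weakly sequentially continuous. Then $E$ has Opial's property [23], so a weak subsequential limit $p$ of $\{p_k\}$ lies in $\operatorname{Fix}(\mathcal S)$. Inequality (2.9) with $q=p$ proves the claim.

Suppose next that $E$ is uniformly smooth. The minimizers of $\phi(x)=\lim_{\mathcal U}\|p_k-x\|^2$ form a nonempty, weakly compact, convex, $\mathcal S$-invariant set with normal structure. A commuting family of nonexpansive self-mappings of such a set has a common fixed point [24]; call it $p$. For $t>0$ and $y\in E$,
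$$0\le\phi(p+ty)-\phi(p)\le-2t\lim_{\mathcal U}\langle y,J(p_k-p-ty)\rangle.$$
Since $J$ is uniformly continuous on bounded sets, $\lim_{\mathcal U}\langle y,J(p_k-p)\rangle\le0$. Taking $y=-Bp$ and using (2.9) proves the claim.

Passing to the limit in (2.8) with $w=q$ shows that $p$ solves the variational inequality. Uniqueness follows from strong accretivity. In the first case, (2.7) holds because all weak subsequential limits of $\{w_n\}$ lie in $\operatorname{Fix}(\mathcal S)$. In the second case, (2.8) gives $\limsup_n\langle-Bp_k,J(w_n-p_k)\rangle\le0$ for each $k$. We let $p_k\to p$ along the subsequence and use the uniform continuity of $J$ again. □

## 3. Main Results

We begin by finding the best coefficient of the logarithm in (2.4).

**Theorem 3.1.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $X$ be any Banach space, let $\omega\ge0$, and let $G:X\to X$ be continuous with $\omega I+G$ and $\omega I-G$ accretive. Then, for all $x,h\in X$ and $t>0$,*
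$$\left\|\frac{G(x+th)-Gx}{t}-\bigl(G(x+h)-Gx\bigr)\right\|\le\omega\bigl((2+\varepsilon)|\log t|+C_\varepsilon\bigr)\|h\|.\tag{3.1}$$
*The number $2$ cannot be lowered, even for $X=\mathbb C$.*

*Proof.* For $G=2\omega\Omega$ and $x=0$, the left side equals $2\omega|\log t|\,|h|$. By Example 2.5, this proves the last assertion.

For $L\ge0$, let $K(L)$ be the supremum of $\|G_Lx-Gx\|/\|x\|$ over all Banach spaces, all $x\ne0$, and all continuous $G$ with $G0=0$ and $\nu(G)\le1$. By (2.4), $K(L)\le16(1+L)$. In view of Lemma 2.4 and the invariance of $\nu$ under translations and dilations, it suffices to show that
$$\ell:=\limsup_{L\to\infty}\frac{K(L)}{L}\le2.$$
We may assume that $\ell>0$.

*Step 1: a limiting linear operator.* Choose $L_k\to\infty$ with $K(L_k)/L_k\to\ell$. Choose spaces $X_k$, mappings $G^k$ as in the definition of $K$, and vectors $v_k$ such that
$$A^k=\frac{(G^k)_{L_k}-G^k}{L_k}$$
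satisfies $\|A^kv_k\|/\|v_k\|\to\ell$. After dilating $G^k$, we may take $\|v_k\|=1$. We have $\nu(A^k)\le2/L_k$ and $\|A^kx\|\le K(L_k)\|x\|/L_k$.

By Lemma 2.7, the $A^k$ induce a linear operator $A$ on the ultraproduct $Y$, with $\nu(A)=0$. Its norm is $\ell$ and is attained at $[v_k]$. Lemma 2.8 applied to $A/\ell$ provides $U:\mathbb C\to Y$ and $V:Y\to\mathbb C$ of norm at most $1$ with
$$VUz=z,\qquad VAUz=i\ell z.\tag{3.2}$$
By choosing representatives of $U1$ and $Ui$, write $Uz=[U_kz]$ with uniformly bounded real-linear maps $U_k:\mathbb C\to X_k$.

*Step 2: averaging over scales.* Put
$$H^kx=\frac1{L_k}\int_0^{L_k}(G^k)_sx\,ds.$$
Then $H^k$ is continuous, $H^k0=0$ and $\nu(H^k)\le1$. For real $\sigma$,
$$(H^k)_\sigma x-H^kx=\int_0^\sigma(A^k)_sx\,ds.$$
Applying (2.4) to $A^k$, we obtain
$$\|(H^k)_\sigma x-H^kx-\sigma A^kx\|\le\frac{32|\sigma|(1+|\sigma|)}{L_k}\|x\|.\tag{3.3}$$

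The mappings $H^k$ need not be bounded uniformly in $k$, so we remove a linear part. For $z=a+ib$, let
$$g_k(z)=H^k(U_kz)-aH^k(U_k1)-bH^k(U_ki).$$
For real $a\ne0$, inequalities (2.4) and (2.5) give
$$\|H^k(ay)-aH^ky\|\le|a|\bigl(38+16\bigl|\log|a|\bigr|\bigr)\|y\|.$$
Together with (2.5), this shows that the $g_k$ are uniformly bounded on bounded sets. They are also equicontinuous there by (2.4), whose left side is unaffected by linear terms. Hence $g(z)=[g_k(z)]$ defines a continuous map $g:\mathbb C\to Y$. By (3.2) and (3.3), the planar map $\psi=Vg$ satisfies
$$\psi(tz)=t\psi(z)+i\ell\,(t\log t)\,z,\qquad t>0.\tag{3.4}$$

*Step 3: transferring the accretivity bounds to the plane.* Fix $\zeta\in\mathbb C$ and set
$$D^ky=H^k(y+U_k\zeta)-H^ky-H^k(U_k\zeta).$$
Then $D^k0=0$ and $\nu(D^k)\le2$. By (2.5), these mappings are uniformly bounded on bounded sets. Lemma 2.7 gives a mapping $D:Y\to Y$ with $\nu(D)\le2$ and
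$$D(Uz)=g(z+\zeta)-g(z)-g(\zeta).$$
For $h\in\mathbb C$ we have $\|Uh\|=|h|$ by (3.2). The functional $y\mapsto\operatorname{Re}(\bar hVy)$ has norm at most $|h|$ and equals $|h|^2$ at $Uh$, so it belongs to $J(Uh)$. Testing $D(U(z+h))-D(Uz)$ with it, we find that
$$\bigl|\operatorname{Re}\bar h\bigl(\psi(z+\zeta+h)-\psi(z+\zeta)-\psi(z+h)+\psi(z)\bigr)\bigr|\le2|h|^2\tag{3.5}$$
for all $z,\zeta,h\in\mathbb C$.

*Step 4: averaging over rotations.* Both (3.4) and (3.5) remain true for
$$\tilde\psi(z)=\frac1{2\pi}\int_0^{2\pi}e^{-i\beta}\psi(e^{i\beta}z)\,d\beta.$$
This map commutes with rotations, so (3.4) forces $\tilde\psi(z)=\tilde\psi(1)z+\ell\,\Omega(z)$. In (3.5) for $\tilde\psi$, take $z=i$, $\zeta=1-i$ and $h=\rho e^{i\pi/4}$. Divide by $\rho^2$ and let $\rho\downarrow0$. By (2.2), the left side tends to $\ell\,|\frac12-(-\frac12)|=\ell$. Hence $\ell\le2$. □

From now on we work under the following hypothesis.

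**(H)** *$F:E\to E$ is continuous, pseudocontractive and $\delta$-strongly accretive with $0<\delta<1$; $f:E\to E$ is a contraction with coefficient $\alpha\in(0,1)$; $0<\gamma<\delta/\alpha$; $\{\alpha_n\}\subset[0,1]$; and $\{t_n\}\subset(0,\infty)$.*

**Corollary 3.2.** *Let $E$ be any Banach space, and let $F$ be as in* (H). *Then $\nu(F)\le1$, the mapping $F$ is bounded and uniformly continuous on bounded sets, and*
$$\limsup_{R\to\infty}\frac{\sup_{\|x\|\le R}\|Fx\|}{R\log R}\le1-\delta.\tag{3.6}$$

*Proof.* Put $G=F-F0-\frac{1+\delta}2I$ and $\omega=\frac{1-\delta}2$. Then $\omega I\pm G$ are accretive, so $\nu(G)\le\omega$ and $\nu(F)\le1$. Choose $\rho>0$ such that $\|Gh\|\le1$ for $\|h\|\le\rho$. If $R\ge\rho$ and $\|x\|\le R$, write $x=(R/\rho)h$. Theorem 3.1 at the origin gives
$$\|Gx\|\le\frac R\rho+\omega R\Bigl((2+\varepsilon)\log\frac R\rho+C_\varepsilon\Bigr).$$
This proves boundedness and (3.6). Uniform continuity on bounded sets now follows from (2.4). □

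The next lemma bounds the effect of a single step far from the origin.

**Lemma 3.3.** *Let $E$ be any Banach space, assume* (H), *and let $c>1-\delta$. There are $r_*\ge1$ and $\tau_*>0$ such that*
$$\|u-\tau Fu+\tau\gamma f(v)\|\le e^r\sqrt{1+c^2\tau^2r^2}\tag{3.7}$$
*whenever $r\ge r_*$, $0\le\tau\le\tau_*$ and $\|u\|,\|v\|\le e^r$.*

*Proof.* Replacing $F$ by $F-F0$ and $f$ by $f-F0/\gamma$, we may assume that $F0=0$. Suppose that (3.7) fails for $u_k,v_k,r_k,\tau_k$, where $r_k\to\infty$ and $0<\tau_k\to0$. Put $F^k=F_{r_k}$, $\xi_k=e^{-r_k}u_k$ and $s_k=\tau_kr_k$. Then $\|\xi_k\|\le1$ and
$$\sqrt{1+c^2s_k^2}<\|\xi_k-\tau_kF^k\xi_k\|+\tau_k(\gamma\alpha+o(1)).\tag{3.8}$$
Fix $b\in(1-\delta,c)$. By (3.6), for each $R>0$ and all large $k$,
$$\sup_{\|x\|\le R}\|F^kx\|\le bRr_k.\tag{3.9}$$
Passing to a subsequence, assume that $s_k\to s\in[0,\infty]$.

*Case 1: $s=\infty$.* The right side of (3.8) is at most $1+bs_k+o(1)$, which is eventually less than $cs_k$. This is a contradiction.

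*Case 2: $0<s<\infty$.* We have $\nu(F^k/r_k)\le1/r_k$. By (3.9) and Lemma 2.7, the mappings $F^k/r_k$ induce a linear operator $A$ with $\nu(A)=0$ and $\|A\|\le b$. Then (3.8) and Lemma 2.8(i) give
$$\sqrt{1+c^2s^2}\le\|I-sA\|\le\sqrt{1+b^2s^2},$$
which is impossible.

*Case 3: $s=0$.* Take $k$ large, and let $\eta$ solve $\eta'=-F^k\eta$ with $\eta(0)=\xi_k$. Since $F^k$ is $\delta$-strongly accretive and $F^k0=0$, Lemma 2.1 gives $\|\eta(t)\|\le e^{-\delta t}$. By (3.9),
$$\|\eta(t)-\xi_k\|\le br_kt\le bs_k\le1,\qquad0\le t\le\tau_k.$$
For $\|h\|=1$ and $0<\rho\le1$, inequalities (2.4), (2.5) and (3.9) give
$$\|F^k(\xi_k+\rho h)-F^k\xi_k\|\le br_k\rho+\Lambda(\rho),\qquad\Lambda(\rho):=\rho\Bigl(38+16\log\frac1\rho\Bigr).$$
The function $\Lambda$ increases on $(0,1]$ and tends to $0$ at $0$. Therefore
$$\begin{aligned}
\|\xi_k-\tau_kF^k\xi_k\|&\le\|\eta(\tau_k)\|+\int_0^{\tau_k}\|F^k\eta(t)-F^k\xi_k\|\,dt\\
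&\le e^{-\delta\tau_k}+\tfrac12b^2s_k^2+\tau_k\Lambda(bs_k)\\
&=1-\delta\tau_k+\tfrac12b^2s_k^2+o(\tau_k).
\end{aligned}$$
Since $\gamma\alpha<\delta$, (3.8) now yields $\sqrt{1+c^2s_k^2}<1+\frac12b^2s_k^2$ for large $k$. This is false, because $s_k\to0$ and $b<c$. □

**Theorem 3.4.** *Let $E$ be any Banach space, let $\mathcal S$ be a nonexpansive semigroup on $E$ with $\operatorname{Fix}(\mathcal S)\ne\emptyset$, and assume* (H). *Suppose that one of the following holds:*

(A) *$F$ is $\lambda$-strictly pseudocontractive for some $\lambda>0$, and $\alpha_n\to0$;*

(B) *for some $\kappa>(1-\delta)/\theta$,*
$$\sum_{n=0}^\infty\alpha_n^2\exp\Bigl(\kappa\sum_{k<n}\alpha_k\Bigr)<\infty.\tag{3.10}$$

*Then the sequences* (1.3), (1.4) *and* (1.5) *are bounded for all starting points. Condition* (B) *holds whenever $\limsup n\alpha_n<\theta/(1-\delta)$.*

*Proof.* We write the three processes in the common form
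$$w_{n+1}=u_n-\alpha_nFu_n+\alpha_n\gamma f(v_n).\tag{3.11}$$
For (1.3), take $w_n=v_n=x_n$ and $u_n=T(t_n)x_n$. For (1.4), take $w_n=y_n$ and $u_n=v_n=T(t_n)y_n$. For (1.5), take $w_0=z_0$ and $u_n=v_n=z_n$, so that $z_{n+1}=T(t_n)w_{n+1}$. In each case
$$\max\{\|u_n-q\|,\|v_n-q\|\}\le\|w_n-q\|,\qquad q\in\operatorname{Fix}(\mathcal S).\tag{3.12}$$
It suffices to bound $\{w_n\}$. Fix $q\in\operatorname{Fix}(\mathcal S)$. Subtracting $q$ from the sequences, and replacing $F,f$ by $F(\cdot+q),f(\cdot+q)$, we may take $q=0$.

Under (A), $F$ is $(1+1/\lambda)$-Lipschitz. We have
$$w_{n+1}+\alpha_n(Fw_{n+1}-F0)=u_n+\alpha_n\bigl(\gamma f(v_n)-F0\bigr)+\alpha_n(Fw_{n+1}-Fu_n).$$
If $\|w_n\|\le R$, strong accretivity therefore gives
$$(1+\delta\alpha_n)\|w_{n+1}\|\le(1+\gamma\alpha\alpha_n)R+C\alpha_n+C\alpha_n^2(R+1),$$
with $C$ independent of $n$ and $R$. Since $\gamma\alpha<\delta$, there are $N$ and $R_0$ such that $\|w_n\|\le R$ implies $\|w_{n+1}\|\le R$ whenever $n\ge N$ and $R\ge R_0$. So $\{w_n\}$ is bounded.

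Under (B), we have $\alpha_n\to0$. Apply Lemma 3.3 with $c=\kappa\theta$, and put $r_n=\log\max\{e^{r_*},\|w_n\|\}$. For large $n$,
$$r_{n+1}\le r_n+\tfrac12\log\bigl(1+c^2\alpha_n^2r_n^2\bigr).\tag{3.13}$$
By (1.8), $\frac12\log(1+s^2)\le s/\theta$ for $s\ge0$. Thus $r_{n+1}\le(1+\kappa\alpha_n)r_n$, and so $r_n\le C\exp(\kappa\sum_{k<n}\alpha_k)$ for some $C$. Using $\log(1+s^2)\le s^2$ in (3.13), we then get
$$r_{n+1}\le r_n\Bigl(1+\tfrac12Cc^2\alpha_n^2\exp\Bigl(\kappa\sum_{k<n}\alpha_k\Bigr)\Bigr).$$
By (3.10), the product of these factors converges. Hence $\{r_n\}$ is bounded.

Finally, suppose that $\alpha_n\le a/n$ for large $n$, where $0<a<\theta/(1-\delta)$. Choose $\kappa$ with $(1-\delta)/\theta<\kappa<1/a$. The terms of (3.10) are then $O(n^{\kappa a-2})$, so (B) holds. □

**Theorem 3.5.** *Let $E$ be admissible, and let $\mathcal S$ be a u.a.r. nonexpansive semigroup on $E$ with $\operatorname{Fix}(\mathcal S)\ne\emptyset$. Assume* (H), (1.6), *and either* (A) *or* (B). *Then* (1.7) *has a unique solution $\tilde x\in\operatorname{Fix}(\mathcal S)$, and the sequences* (1.3), (1.4) *and* (1.5) *converge strongly to $\tilde x$ from every starting point.*

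*Proof.* Put $B=F-\gamma f$ and $\mu=\delta-\gamma\alpha$. By Corollary 3.2, Lemma 2.9 applies and provides $\tilde x$. We keep the notation of (3.11). All the sequences are bounded by Theorem 3.4, so $\|w_{n+1}-u_n\|\le M\alpha_n$ for some $M$. If $\xi_n$ denotes the relevant one of $x_n,y_n,z_n$, it follows that
$$\|\xi_{n+1}-T(t_n)\xi_n\|\le M\alpha_n.$$

By (1.6), $\sum t_n=\infty$. Fix $L>0$. For large $n$, let $k=k(n)$ be the largest index below $n$ with $t_k+\dots+t_{n-1}\ge L$. Then $k(n)\to\infty$ and $t_{k+1}+\dots+t_{n-1}<L$. Hence
$$\|\xi_n-T(t_k+\dots+t_{n-1})\xi_k\|\le M\sum_{i=k}^{n-1}\alpha_i\le M\Bigl(\alpha_k+L\sup_{i>k}\frac{\alpha_i}{t_i}\Bigr)\longrightarrow0.$$
Consequently, for each $h\ge0$,
$$\limsup_{n\to\infty}\|\xi_n-T(h)\xi_n\|\le\sup_{t\ge L}\,\sup_i\|T(t)\xi_i-T(t+h)\xi_i\|.$$
The right side tends to $0$ as $L\to\infty$. Thus $\|w_n-T(h)w_n\|\to0$; for (1.5) we use here that $w_{n+1}-z_n\to0$.

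Put $d_n=\|w_n-\tilde x\|$, $j_n=J(w_{n+1}-\tilde x)$ and
$$\varepsilon_n=\langle Fw_{n+1}-Fu_n-B\tilde x,\,j_n\rangle.$$
By (2.7) and the uniform continuity of $F$ on bounded sets, $\limsup\varepsilon_n\le0$. From (3.11) and (3.12),
$$\begin{aligned}
d_{n+1}^2&=\langle u_n-\tilde x,j_n\rangle-\alpha_n\langle Fw_{n+1}-F\tilde x,j_n\rangle+\alpha_n\gamma\langle f(v_n)-f(\tilde x),j_n\rangle+\alpha_n\varepsilon_n\\
&\le\tfrac12(1+\gamma\alpha\alpha_n)(d_n^2+d_{n+1}^2)-\delta\alpha_nd_{n+1}^2+\alpha_n\varepsilon_n.
\end{aligned}$$
Rearranging, we obtain
$$d_{n+1}^2\le(1-\beta_n)d_n^2+\beta_n\frac{\varepsilon_n}{\mu},\qquad\beta_n=\frac{2\mu\alpha_n}{1+(2\delta-\gamma\alpha)\alpha_n}.$$
Lemma 2.3 gives $w_n\to\tilde x$, and (3.12) gives $u_n\to\tilde x$. This covers all three processes. □

We now show that the constant $\theta$ cannot be increased, and that the critical value itself is excluded.

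**Theorem 3.6.** *Let $\delta,\alpha\in(0,1)$ and $0<\gamma<\delta/\alpha$. On $E=\mathbb C$, let*
$$T(t)=I,\qquad f(z)=\alpha z,\qquad Fz=\frac{1+\delta}{2}\,z+(1-\delta)\,\Omega(z).\tag{3.14}$$
*Then $F$ is continuous, pseudocontractive and $\delta$-strongly accretive, and equality holds in* (3.6). *Suppose that $\{\alpha_n\}\subset[0,1]$ and that, for some $m>0$ and $N\ge0$,*
$$\alpha_n\ge\frac{\theta}{(1-\delta)(n+m)},\qquad n\ge N.\tag{3.15}$$
*Then, from every starting point of sufficiently large modulus, the sequences* (1.3), (1.4) *and* (1.5) *tend to infinity at least exponentially fast.*

*Proof.* The properties of $F$ follow from Example 2.5 and the definition of $\Omega$. Put $b=1-\delta$ and $\mu_0=\frac{1+\delta}2-\gamma\alpha\in(0,1)$. The three processes coincide and read
$$x_{n+1}=\bigl(1-\mu_0\alpha_n-ib\alpha_n\log|x_n|\bigr)x_n.$$
For $x_0\ne0$, the numbers $r_n=\log|x_n|$ therefore satisfy
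$$r_{n+1}=r_n+\tfrac12\log\bigl((1-\mu_0\alpha_n)^2+b^2\alpha_n^2r_n^2\bigr).\tag{3.16}$$

Let $s_*$ be a minimizer in (1.8), and put $\rho=s_*/\theta=\frac12\log(1+s_*^2)>0$. We claim that, if $|x_0|$ is large enough,
$$r_n\ge\rho(n+m)+\frac1{bs_*},\qquad n\ge N.\tag{3.17}$$
By (3.16), $r_N\ge r_0+N\log(1-\mu_0)$, so (3.17) holds at $n=N$ when $r_0$ is large. If it holds at some $n\ge N$, then (3.15) gives $b\alpha_nr_n\ge s_*+\alpha_n/s_*$. Hence
$$(1-\mu_0\alpha_n)^2+b^2\alpha_n^2r_n^2\ge(1-2\alpha_n)+(s_*^2+2\alpha_n)=1+s_*^2.$$
By (3.16), $r_{n+1}\ge r_n+\rho$. This proves (3.17) by induction, and so $|x_n|\ge e^{\rho n}$ for $n\ge N$. □

Combining Theorems 3.4, 3.5 and 3.6, we obtain the exact threshold.

**Corollary 3.7.** *Fix $\delta,\alpha\in(0,1)$ and $0<\gamma<\delta/\alpha$. Let $\alpha_n=a/(n+m)$ with $0<a\le m$, and let $t_n>0$ satisfy $\alpha_n/t_n\to0$. For each of the processes* (1.3), (1.4) *and* (1.5), *the following are equivalent, where* (ii)–(iv) *are required for all $F,f$ as in* (H) *and all starting points:*

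(i) $a(1-\delta)<\theta$;

(ii) *the process is bounded in every Banach space, for every nonexpansive semigroup with a common fixed point;*

(iii) *the process converges strongly to the solution of* (1.7) *in every admissible space, for every u.a.r. nonexpansive semigroup with a common fixed point;*

(iv) *the process is bounded in the Euclidean plane when $T(t)=I$ for all $t$.*

*Proof.* Theorems 3.4 and 3.5 show that (i) implies (ii) and (iii). Each of these implies (iv). Theorem 3.6 shows that (iv) implies (i). □

*Remark 3.8.* Two further hypotheses of Theorem 3.5 cannot be dispensed with. In both examples below, $E=\mathbb R$ and $T(t)=I$.

The bound $\gamma<\delta/\alpha$ is optimal, even under (A). If $F=\delta I$, $f(x)=\alpha x+1$ and $\gamma=\delta/\alpha$, then $x_{n+1}=x_n+\gamma\alpha_n\to\infty$.

Pseudocontractivity cannot be dropped under (B). Let $Fx=\delta x+x^3$, $f=0$ and $\alpha_n=1/(n+1)$. If $x_n^2\ge4(n+1)$, then $|x_{n+1}|\ge3|x_n|$. By induction, the process diverges whenever $|x_0|\ge2$.

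*Remark 3.9.* The steps $\alpha_n=\theta/((1-\delta)(n+m))$ satisfy (3.10) for every $\kappa<(1-\delta)/\theta$. By Theorem 3.6, the constant in (B) therefore cannot be lowered. We do not decide the case $\lambda=0$ for step sequences that satisfy neither (B) nor (3.15).
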